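# Policy learning under truncation by death without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When death truncates an outcome, a treatment policy can be judged by its utility among always-survivors and by its effect on survival. Huang and Jiang (2026) solved the resulting constrained minimax regret problem for binary outcomes, assuming that treatment never causes death. We solve it for all bounded outcomes and any bound on the conditional probability of harm, including no bound. For binary outcomes, the optimal policy uses four priority scores instead of two. It has two new actions, which move the benchmark treatment probability by exactly the optimal guaranteed gain. Omitting them can forfeit almost all of that gain. We then construct a learned policy that, with high probability in finite samples, lowers neither survival nor survivor utility. We bound its excess regret and prove a lower bound over Hölder classes. The bounds match up to constants under monotonicity, and up to a logarithmic factor in one term otherwise. Allowing any fixed amount of harm can make learning polynomially slower.

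**Keywords:** fractional programming, individualized treatment rules, minimax regret, principal stratification, sensitivity analysis

## 1 Introduction

A treatment policy decides who is treated on the basis of baseline covariates. In many clinical studies the outcome of interest exists only for patients who survive. Outcomes can then be compared only among always-survivors, who would live under either treatment (Frangakis and Rubin, 2002; Zhang and Rubin, 2003). Their mean outcome under a policy is not identified without further assumptions, such as those of Chu et al. (2023).

Huang and Jiang (2026), henceforth HJ, minimize the worst-case regret in this utility relative to a benchmark policy, subject to no loss of survival. Their Theorem 4 shows that the solution thresholds two priority scores. Their Theorems 5 and 6 give asymptotic feasibility and a regret rate for an estimated policy. These results require a binary outcome and monotonicity, meaning that treatment kills no one, and HJ name both restrictions as directions for further work. Monotonicity is central to their argument. It identifies the covariate distribution of always-survivors, so the worst case can be found separately at each covariate value.

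The closest work without monotonicity concerns evaluation. Semenova et al. (2026) characterize and efficiently estimate sharp bounds on always-survivor averages by fractional programming. Ji et al. (2023) give confidence bounds that remain valid under misspecification. Park et al. (2026) learn maximin policies for compliers, but they maintain monotonicity. We are not aware of an earlier solution to the survival-constrained problem when the size and composition of the target stratum are unidentified.

After describing the model (Section 2) and the evaluation of a fixed policy (Section 3), we obtain three results in Section 4.

First, we derive the optimal policy without monotonicity, for any bounded outcome (Theorem 1). For binary outcomes it has five actions, in place of the three in HJ. In one example it guarantees a gain of $1/3$, whereas the gain guaranteed by any policy restricted to the three actions is arbitrarily small.

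Second, for binary outcomes we give a learned policy with finite-sample guarantees of safety and regret (Theorems 2 and 3). Even under monotonicity, the argument strengthens Theorems 5 and 6 of HJ. The constraint holds exactly with high probability, the threshold estimation error disappears from the rate, and their regularity conditions on the threshold equation are not needed (Corollary 1).

Third, we determine the minimax rate of excess regret, up to a factor $\log^3 n$ in a term that is present only when harm is allowed (Theorem 4). Section 5 discusses limitations, and the Supplementary Material contains all proofs.

Throughout, $t_+=\max(t,0)$, $t_-=\max(-t,0)$, and $\mathbb P_n$ is the sample average. We drop the argument $x$ or $X$ when it is clear.

## 2 Notation and assumptions

We observe $n$ independent copies of $(X,Z,S,SY)$. Here $X\in\mathbb R^k$ is a covariate vector, $Z$ is a binary treatment, $S=S(Z)$ indicates survival, and $Y=Y(Z)\in[0,1]$ is defined when $S=1$. The principal stratum is $U=(S(1),S(0))$, so that $U=11$ denotes always-survivors and $U=01$ denotes harmed units. Let
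$$e(x)=\mathbb P(Z=1\mid X=x),\qquad p_z(x)=\mathbb P(S=1\mid Z=z,X=x),\qquad \Delta=p_1-p_0 .$$

**Assumption 1 (Unconfoundedness).** $Z$ is independent of $\{S(0),S(1),Y(0),Y(1)\}$ given $X$, and $0<e(X)<1$.

**Assumption 2 (Bounded harm).** $\mathbb P(U=01\mid X)\le\kappa(X)$ for a given function $\kappa$ with values in $[0,1]$, and $\mathbb P(U=11)>0$.

Monotonicity is the case $\kappa=0$, and $\kappa=1$ leaves harm unrestricted. The conditional probability of harm also serves as a sensitivity parameter in Barnatchez et al. (2026). Under these assumptions the share $q(x)=\mathbb P(U=11\mid X=x)$ lies between
$$\underline q=\max(0,\ p_0+p_1-1,\ p_0-\kappa)\qquad\text{and}\qquad \bar q=\min(p_0,p_1).$$

A policy $\pi$ is a measurable map from covariates to treatment probabilities. Its survivor average utility is
$$V(\pi)=\mathbb E[\pi(X)Y(1)+\{1-\pi(X)\}Y(0)\mid U=11].$$
Fix a benchmark policy $\varpi$ and define
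$$R(\pi)=\sup\{V(\varpi)-V(\pi)\},\qquad W(\pi)=\mathbb E\{(\pi-\varpi)\Delta\}.$$
The supremum is over all full-data laws that satisfy Assumptions 1 and 2 and reproduce the observed law. We call these laws compatible. Worst-case regret against a benchmark is the criterion of Kallus and Zhou (2021). The quantity $W(\pi)$ is the change in the overall survival rate. When $\kappa=0$, $R(\pi)$ is the $R_{\sup}(\pi,\varpi)$ of HJ, and $W(\pi)\ge0$ is their constraint.

## 3 Policy evaluation

### 3.1 Identification of the worst-case regret

Let $Q_z(x,\cdot)$ be the quantile function of $Y$ given $S=1$, $Z=z$ and $X=x$. For $0\le q\le\bar q$, define the trimming bounds (Horowitz and Manski, 1995; Lee, 2009)
$$A_L(x,q)=\int_0^q\{Q_1(x,u/p_1)-Q_0(x,1-u/p_0)\}\,du,$$
$$A_U(x,q)=\int_0^q\{Q_1(x,1-u/p_1)-Q_0(x,u/p_0)\}\,du .$$
They satisfy $-q\le A_L\le A_U\le q$. For a departure $d$ from the benchmark and a candidate gain $\theta$, put
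$$h(x,d,\theta)=\min_{\underline q\le q\le\bar q}\{d_+A_L(x,q)-d_-A_U(x,q)-\theta q\},\qquad F(\pi,\theta)=\mathbb E\,h(X,\pi-\varpi,\theta).\tag{1}$$

**Proposition 1.** Under Assumptions 1 and 2, for every policy $\pi$ and real $\theta$, we have $R(\pi)\le-\theta$ if and only if $F(\pi,\theta)\ge0$.

This is the linearization of Dinkelbach (1967). Ji et al. (2023) and Semenova et al. (2026, Theorem 2.1) apply it to always-survivor effects. Proposition 1 is the same argument with covariate-dependent coefficients.

For binary outcomes, $h$ has a closed form. Let $a_z=\mathbb E(SY\mid Z=z,X)$ and $b_z=p_z-a_z$, and define
$$\begin{aligned}
A_1&=a_1+b_0-\max(\underline q,a_1,b_0), & A_2&=a_1+b_0-\max(\bar q,a_1,b_0),\\
A_3&=\max(\bar q,a_0,b_1)-a_0-b_1, & A_4&=\max(\underline q,a_0,b_1)-a_0-b_1 .
\end{aligned}\tag{2}$$

**Proposition 2.** Suppose that $Y$ is binary and $\theta\ge0$.

(a) We have $A_1\ge A_2\ge A_3\ge A_4$. The function $d\mapsto h(x,d,\theta)$ equals $-\theta\bar q$ at zero. It is piecewise linear, with knots $-\theta,0,\theta$ and successive slopes $A_1,\dots,A_4$.

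(b) We have $h=\sum_{j=0}^4v_jH_j$, where
$$\begin{aligned}
v_0&=(\theta-|d|)_+, & H_0&=\max(-p_0,-p_1),\\
v_1&=(d_--\theta)_+, & H_1&=\max(a_1,b_0,p_0+p_1-1,p_0-\kappa)-a_1-b_0,\\
v_2&=\min(d_-,\theta), & H_2&=\max(-p_0,-a_1)+\max(-p_1,-b_0),\\
v_3&=\min(d_+,\theta), & H_3&=\max(-p_0,-b_1)+\max(-p_1,-a_0),\\
v_4&=(d_+-\theta)_+, & H_4&=\max(a_0,b_1,p_0+p_1-1,p_0-\kappa)-a_0-b_1 .
\end{aligned}\tag{3}$$
The weights are nonnegative and sum to $\max(|d|,\theta)$.

### 3.2 Conservative estimation

Let $Y$ be binary and write $m=(p_0,p_1,a_0,a_1)$. Take estimates $\hat e$ and $\hat m$, and set $\hat e_1=\hat e$ and $\hat e_0=1-\hat e$. Let $\hat\psi$ be the vector of doubly robust scores for $m$, with coordinates
$$\hat\psi_{p_z}=\hat p_z+\mathbf 1(Z=z)(S-\hat p_z)/\hat e_z,\qquad \hat\psi_{a_z}=\hat a_z+\mathbf 1(Z=z)(SY-\hat a_z)/\hat e_z .$$

Each of the seven maxima in (3) has arguments that are affine in $m$. Replace each maximum by the first argument that attains it at $\hat m(x)$. This turns $H_j$ into an affine function $\tilde H_j(x,\cdot)$ of $m$. Define
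$$\hat F(\pi,\theta)=\mathbb P_n\sum_{j=0}^4 v_j(\pi-\varpi,\theta)\,\tilde H_j(X,\hat\psi),\qquad \hat W(\pi)=\mathbb P_n\{(\pi-\varpi)(\hat\psi_{p_1}-\hat\psi_{p_0})\}.$$
Selecting an argument by plug-in and then debiasing it follows Levis et al. (2025) and HJ. A wrong selection can only lower the quantity being estimated, as in the dual bounds of Ji et al. (2023).

## 4 Policy learning with a survival constraint

### 4.1 The optimization problem

Call $\pi$ feasible if $W(\pi)\ge0$. We seek
$$\pi^*\in\arg\min R(\pi)\quad\text{subject to}\quad W(\pi)\ge0.\tag{4}$$
The largest attainable increase in survival is $\sigma=\mathbb E\{(1-\varpi)\Delta_++\varpi\Delta_-\}$.

Without monotonicity, the least favorable law can lower a policy's gain in two ways. It can make the always-survivors at $x$ few and select them adversely. It can also make them numerous, which dilutes the gains earned at other covariate values. Which is worse depends on the size of the departure at $x$ relative to the overall gain. This dependence couples the decisions at different covariate values, even if the constraint is slack.

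### 4.2 Priority scores and the optimal policy

Since $d_+A_L-d_-A_U=\min(dA_L,dA_U)$, the function $h$ is concave in $d$. It is also 1-Lipschitz in each of $d$ and $\theta$. Let $M_\theta(x,t)$ be the right derivative of $t\mapsto h(x,t-\varpi(x),\theta)$. Apart from countably many $t$, this marginal gain equals $A_U(x,q)$ for $t<\varpi(x)$ and $A_L(x,q)$ for $t>\varpi(x)$, where $q$ attains the minimum in (1).

For $\lambda\in[0,\infty]$ and $\gamma\in[0,1]$, put $g(x,t)=M_\theta(x,t)+\lambda\Delta(x)$, with $\infty\cdot0=0$. Define
$$\pi_{\theta,\lambda,\gamma}(x)=\int_0^1\Big[\mathbf 1(g>0)+\mathbf 1(g=0)\{\gamma\mathbf 1(\Delta>0)+(1-\gamma)\mathbf 1(\Delta<0)\}\Big]dt.\tag{5}$$
Where $\Delta>0$, this rule raises the treatment probability for as long as the priority score $M_\theta(x,t)/\Delta(x)$ exceeds $-\lambda$. The parameter $\gamma$ breaks ties. Ratio scores of this kind are familiar from resource-constrained treatment rules (Luedtke and van der Laan, 2016; H. Sun et al., 2021).

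If $\sigma>0$, let $(\lambda_\theta,\gamma_\theta)$ be the lexicographically first pair for which (5) is feasible. If $\sigma=0$, let it be $(\infty,0)$. Write $\pi_\theta$ for the resulting policy.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold.

(a) The policy $\pi_\theta$ is well defined, and $\lambda_\theta<\infty$ if $\sigma>0$. The maximum
$$\theta^*=\max\{\theta\in[0,1]:F(\pi_\theta,\theta)\ge0\}$$
exists. The policy $\pi^*=\pi_{\theta^*}$ solves (4), with $R(\pi^*)=-\theta^*$ and $F(\pi^*,\theta^*)=0$.

(b) If $Y$ is binary, let $g_j=A_j+\lambda_{\theta^*}\Delta$. Wherever no $g_j$ vanishes,
$$\pi^*=\begin{cases}
0, & g_1<0,\\
\max(\varpi-\theta^*,0), & g_2<0<g_1,\\
\varpi, & g_3<0<g_2,\\
\min(\varpi+\theta^*,1), & g_4<0<g_3,\\
1, & 0<g_4 .
\end{cases}$$

Under monotonicity, $\underline q=\bar q$, so $A_1=A_2$ and $A_3=A_4$. The second and fourth actions disappear, and we recover the two-score rule of HJ with threshold $\eta^S=-\lambda_{\theta^*}$. Part (a) extends that rule to every bounded outcome, because $M_\theta(x,\cdot)$ then takes only the values $A_U(x,p_0)$ and $A_L(x,p_0)$.

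The two new actions stop where the least favorable law switches from dilution to adverse selection. Their step size is the same for all units and equals the guaranteed gain. Fractional rules are known to arise when regret is measured against an oracle (Manski, 2007). Here they arise against a fixed benchmark, and the next result shows that they cannot be dispensed with.

**Proposition 3.** Let $\varpi=0$, $\kappa=1$ and $0<c<1/12$. There is an observed law with binary $Y$, continuous $X$ and $\Delta>0$ such that $R(\pi^*)=-1/3$, while $R(\pi)>-4c$ for every policy with values in $\{0,\varpi,1\}$.

### 4.3 Estimating the optimal policy

From now on $Y$ is binary. The estimator uses a tolerance $\xi>0$.

**Estimator 1.**

- *Step 1.* Compute $\hat A_1,\dots,\hat A_4$ and $\hat\Delta$ from $\hat m$. Substitute them in (5), using Proposition 2(a), to obtain policies $\hat\pi_{\theta,\lambda,\gamma}$.
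- *Step 2.* For each $\theta\in\{0,1/n,\dots,1\}$, find the lexicographically first $(\lambda,\gamma)\in[0,\infty)\times[0,1]$ with $\hat W(\hat\pi_{\theta,\lambda,\gamma})\ge\xi$. Call the resulting policy $\hat\pi_\theta$. Discard $\theta$ if no pair qualifies.
- *Step 3.* Accept a remaining $\theta$ if $\hat F(\hat\pi_\theta,\theta)\ge\xi$. Return the largest accepted value $\hat\theta$ and the policy $\hat\pi=\hat\pi_{\hat\theta}$. If none is accepted, return $\hat\theta=0$ and $\hat\pi=\varpi$.

Step 2 needs only a scan of the at most $4n$ sample values of $-\hat A_j/\hat\Delta$, followed by a linear equation in $\gamma$. Tightening an estimated constraint to secure feasibility also appears in L. Sun (2021).

### 4.4 Statistical guarantees for the learned policy

Let $\epsilon(x)$ be the largest absolute coordinate of $\hat m(x)-m(x)$, and fix $\delta\in(0,1)$.

**Assumption 3.**

(a) The estimates $\hat e$ and $\hat m$ come from an independent sample, on which we condition. They satisfy $0\le\hat a_z\le\hat p_z\le1$, $\hat p_0-\hat p_1\le\kappa$ and $c_e\le\hat e\le1-c_e$ for some $c_e>0$.

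(b) With the absolute constant $C_*\ge1$ of Lemma S2,
$$\xi\ \ge\ c_e^{-1}\Big\{C_*\sqrt{\log(2/\delta)/n}+5\,\mathbb E(|\hat e-e|\,\epsilon)\Big\}.$$

The restrictions on $\hat m$ can be enforced by projection. A tolerance of order $n^{-1/2}$ satisfies (b) when $e$ is known. Under the usual product rate condition, it does so with probability tending to one.

**Theorem 2.** Under Assumptions 1 to 3, with probability at least $1-\delta$,
$$W(\hat\pi)\ge0\qquad\text{and}\qquad R(\hat\pi)\le-\hat\theta\le0 .$$

In a randomized trial, this guarantee holds however inaccurate $\hat m$ is.

The regret bound involves the constants
$$D=\mathbb E\min\{\bar q,\ \max(\underline q,a_0,b_1),\ \max(\underline q,a_1,b_0)\},\qquad \omega=\mathbb E\bar q-D .$$
We have $0\le\omega\le\mathbb E\kappa$. Also, $D>0$ whenever $p_1>0$ and $0<a_0<p_0$ hold together with positive probability, even if $\underline q$ is identically zero.

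Call $\lambda^*\in[0,\infty)$ a multiplier if $\lambda^*W(\pi^*)=0$ and, almost surely, $\pi^*(X)$ maximizes $h(X,t-\varpi,\theta^*)+\lambda^*t\Delta$ over $t\in[0,1]$. When $\sigma>0$, the proof of Theorem 1 shows that $\lambda_{\theta^*}$ is one. Fix any multiplier and let
$$G(x)=\min_{1\le j\le4}|A_j(x)+\lambda^*\Delta(x)| .$$
Let $\Gamma(x)$ be the smallest strictly positive difference between a maximum in (3) and one of its arguments, with $\Gamma=\infty$ if there is none. Thus $G$ measures the distance to a change of decision, and $\Gamma$ measures the distance to a kink in the bounds.

**Theorem 3.** Suppose that Assumptions 1 to 3 hold, $D>0$, and $\mathbb E\epsilon+\xi\le\sigma/4$. Define
$$T_1=\mathbb E\big[\epsilon\,\mathbf 1\{G\le90\epsilon/(\sigma D)\}\big],\qquad T_2=\mathbb E\{\epsilon\,\mathbf 1(\Gamma\le4\epsilon)\}.$$
With probability at least $1-\delta$, the conclusions of Theorem 2 hold together with
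$$R(\hat\pi)-R(\pi^*)\le\frac{72}{\sigma D^2}(\xi+T_1+\omega T_2),\qquad 0\le\theta^*-\hat\theta\le\frac{36}{\sigma D}(\xi+T_1+T_2).$$

The theorem allows $\Delta$ to vanish or change sign, and it does not require a unique or consistently estimated threshold. Fast rates follow under margin conditions of the type used by Audibert and Tsybakov (2007).

**Assumption 4.** For some multiplier and all $t>0$, $\mathbb P(G\le t)\le C_0t^\beta$ and $\mathbb P(\Gamma\le t)\le C_0t^\alpha$, where $\alpha,\beta\ge0$ and $C_0\ge1$.

An exponent of zero imposes no restriction. Under Assumption 4, the excess regret in Theorem 3 is at most a constant times
$$\xi+\|\epsilon\|_\infty^{1+\beta}+\omega\|\epsilon\|_\infty^{1+\alpha}.$$

For a direct comparison with HJ, suppose that $\kappa=0$ and $\Delta>0$. Their scores are $\rho_U=A_2/\Delta$ and $\rho_L=A_3/\Delta$. Take estimates $\hat\rho_U\ge\hat\rho_L$ from the independent sample, with uniform errors at most $\epsilon_\rho$. Run Steps 1 and 2 with $(\hat\rho_U,\hat\rho_U,\hat\rho_L,\hat\rho_L,1)$ in place of $(\hat A_1,\dots,\hat A_4,\hat\Delta)$. The result $\tilde\pi$ does not depend on $\theta$. Set $\tilde\pi=\varpi$ if no pair qualifies.

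**Corollary 1.** In this setting, suppose that Assumptions 1 to 3 hold, with $\epsilon$ in Assumption 3(b) computed from $\hat p_0$ and $\hat p_1$ only. Suppose that $\xi\le\sigma/4$, $\epsilon_\rho\le1$, and $\mathbb P(|\rho-\eta^S|\le t)\le C_0t^\beta$ for $\rho\in\{\rho_L,\rho_U\}$ and all $t>0$. With probability at least $1-\delta$, the policy $\tilde\pi$ is feasible and
$$R(\tilde\pi)-R(\pi^*)\le\big(16\,\xi/\sigma+2^{2+\beta}C_0\,\epsilon_\rho^{1+\beta}\big)\big/\,\mathbb Ep_0 .$$

HJ obtain the rate $n^{-1/2}+(\epsilon_\rho+|\hat\eta^S-\eta^S|)^{1+\beta}$, and their Theorem 5 permits a constraint violation of $o_{\mathbb P}(1)$. Corollary 1 removes both the threshold error and the violation, and it does not use their Assumptions 5 and 6(b). The excluded case $\sigma=0$ is trivial here, since $\varpi$ is then the only feasible policy.

### 4.5 Minimax rate of the excess regret

Fix a constant $\kappa\in[0,1]$, a smoothness $s>0$, exponents $\alpha,\beta\in[0,1]$ and $\delta\in(0,1/4)$. Let $e=\varpi=1/2$. Let $\mathcal P$ consist of the observed laws that satisfy Assumptions 1, 2 and 4 and the following conditions.

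1. $\sigma\ge1/C_0$ and $D\ge1/C_0$.
2. $X$ has a density between $1/C_0$ and $C_0$ on its support $\mathcal S\subset[0,5]^k$. Every ball of radius $r\le1$ centered in $\mathcal S$ meets $\mathcal S$ in volume at least $r^k/C_0$.
3. Each coordinate of $m$ extends to a function on $\mathbb R^k$ with Hölder norm of order $s$ at most $C_0$. For integer $s$, the derivatives of order $s-1$ are required to be Lipschitz.

Let $\mathcal R_n$ be the infimum of all $r$ with the following property: under every law in $\mathcal P$, one and the same procedure based on $n$ observations returns, with probability at least $1-\delta$, a feasible policy with excess regret at most $r$. Put $\epsilon_n=n^{-s/(2s+k)}$.

**Theorem 4.** If $C_0$ is large enough, there are constants $c,C>0$, free of $n$, such that for all large $n$,
$$c\Big\{n^{-1/2}+\epsilon_n^{1+\beta}+\mathbf 1(\kappa>0)\frac{\epsilon_n^{1+\alpha}}{\log^3n}\Big\}\le\mathcal R_n\le C\big\{n^{-1/2}+\epsilon_n^{1+\beta}+\mathbf 1(\kappa>0)\,\epsilon_n^{1+\alpha}\big\}.$$
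Estimator 1 attains the upper bound.

The rate is exact if $\kappa=0$ or $\alpha\ge\beta$, and its exponent is exact in all cases. The third term comes from the two new actions. A good policy must use a step close to $\theta^*$, so it must implicitly estimate this nonsmooth functional. For example, let $s=1$, $k=2$, $\beta=1$ and $\alpha=0$. The rate is $n^{-1/2}$ under monotonicity, but $n^{-1/4}$ up to logarithms for every fixed $\kappa>0$.

## 5 Discussion

Three questions remain open.

First, Theorem 1 covers all bounded outcomes, but our statistical guarantees concern binary outcomes. For continuous outcomes, the marginal gain depends on conditional quantiles, and fast rates will need further conditions.

Second, when $\kappa>0$ and $\alpha<\beta$, Theorem 4 can leave a logarithmic gap. We have also not optimized the constants or the dependence on $\sigma$ and $D$, and we have not studied the estimator numerically.

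Third, Assumption 2 bounds harm at each covariate value. Semenova et al. (2026) handle a bound on the overall share of harmed units in evaluation problems. It would be useful to find the optimal policy under that restriction.

# Supplementary Material

## S1 Proofs

### S1.1 Proof of Proposition 1

Let $d=\pi-\varpi$. Under a compatible law,
$$V(\pi)-V(\varpi)=\mathbb E(dA)/\mathbb Eq,\qquad A=\mathbb E[\{Y(1)-Y(0)\}\mathbf 1(U=11)\mid X].$$
In each arm, the always-survivors form a part of mass $q$ of the survivors. Their outcome total lies between the totals of the lowest and highest parts of that mass. Hence $A_L(X,q)\le A\le A_U(X,q)$, and $\mathbb E(dA-\theta q)\ge F(\pi,\theta)$. Thus $F(\pi,\theta)\ge0$ implies $R(\pi)\le-\theta$.

Conversely, suppose that $F(\pi,\theta)<0$. The objective in (1) is measurable in $x$ and continuous in $q$, so it has a measurable minimizer $q(x)$. We have $\mathbb Eq>0$, since otherwise $F(\pi,\theta)=0$.

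Give the strata $11,10,01,00$ the conditional probabilities $q$, $p_1-q$, $p_0-q$ and $1-p_0-p_1+q$. These are nonnegative, and $p_0-q\le\kappa$. Where $d\ge0$, give the always-survivors the lowest treated outcomes and the highest control outcomes. Where $d<0$, do the reverse. Give the remaining outcomes in each arm to the other survivors of that arm. Draw the two outcomes independently given $(U,X)$, and draw $Z$ independently given $X$ with probability $e(X)$.

This law is compatible and has $\mathbb E(dA-\theta q)=F(\pi,\theta)<0$. Therefore $R(\pi)>-\theta$. $\square$

### S1.2 Proof of Proposition 2

Let $f(q)=q-\min(q,a)-\min(q,b)$. For binary $Y$, we have $A_L=f$ with $(a,b)=(a_0,b_1)$, and $-A_U=f$ with $(a,b)=(a_1,b_0)$. In both cases $\bar q\ge\min(a,b)$. Moreover,
$$f(q)=\max(q,a,b)-a-b\quad\text{for }q\ge\min(a,b).$$

The slope of $f$ is nonpositive below $\max(a,b)$ and equals one above it. Hence $|d|f(q)-\theta q$ is minimized at $\bar q$ if $|d|\le\theta$. If $|d|\ge\theta$, it is minimized at
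$$q^\circ=\min\{\bar q,\max(\underline q,a,b)\},\qquad\text{where}\quad f(q^\circ)=\max(\underline q,a,b)-a-b .$$
This gives the slopes in (a). Their ordering follows from $\underline q\le\bar q$ and $A_L\le A_U$.

By (a), $h=\sum_jv_jH_j$ with $(H_0,\dots,H_4)=(-\bar q,\,-A_1,\,-A_2-\bar q,\,A_3-\bar q,\,A_4)$. The expressions for $H_0$, $H_1$ and $H_4$ are immediate. Since $b_1\le p_1$ and $a_0\le p_0$,
$$A_3-\bar q=-\min(\bar q,b_1)-\min(\bar q,a_0)=-\min(p_0,b_1)-\min(p_1,a_0).$$
This is $H_3$, and $H_2$ follows in the same way. $\square$

The proof also shows that the slope of $h$ in $\theta\ge0$ is $-\bar q$ or $-q^\circ$. Thus, for every policy $\pi$ and $0\le\theta\le\theta'$,
$$D(\theta'-\theta)\le F(\pi,\theta)-F(\pi,\theta')\le(D+\omega)(\theta'-\theta),\qquad D+\omega\le1.\tag{S1}$$

### S1.3 Proof of Theorem 1

The first lemma applies to both the true and the estimated scores.

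**Lemma S1.** Let $\nu$ be a finite signed measure and $w(\lambda,\gamma)=\int(\pi_{\theta,\lambda,\gamma}-\varpi)\,d\nu$. If $w\ge c$ at some pair with $\lambda<\infty$, then there is a lexicographically first such pair. If that pair has $\lambda>0$, then $w=c$ there.

*Proof.* The function $w$ is affine in $\gamma$. By dominated convergence, $w(\lambda',\gamma')$ tends to $w(\lambda,1)$ as $\lambda'\downarrow\lambda$ and to $w(\lambda,0)$ as $\lambda'\uparrow\lambda$, uniformly in $\gamma'$.

Let $\lambda_0$ be the infimum of the qualifying values of $\lambda$. By the right limit, some $\gamma$ qualifies at $\lambda_0$. Let $\gamma_0$ be the least one. If $\gamma_0>0$, continuity in $\gamma$ gives $w=c$. If $\gamma_0=0$ and $\lambda_0>0$, the left limit gives $w\le c$, and hence $w=c$. $\square$

We now prove the theorem. The function $g(x,\cdot)$ is nonincreasing, and (5) lies between the lengths of $\{t\in[0,1]:g>0\}$ and $\{t\in[0,1]:g\ge0\}$. For finite $\lambda$, it follows that
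$$\pi_{\theta,\lambda,\gamma}(x)\ \text{ maximizes }\ h(x,t-\varpi,\theta)+\lambda t\Delta(x)\ \text{ over }t\in[0,1].\tag{S2}$$

*Case 1: $\sigma>0$.* Comparing with $t=\mathbf 1(\Delta>0)$ in (S2) gives $W(\pi_{\theta,\lambda,\gamma})\ge\sigma-1/\lambda$. Lemma S1 therefore applies with $c=0$ and $d\nu=\Delta\,d\mathbb P$. It shows that $\pi_\theta$ exists, $\lambda_\theta<\infty$ and $\lambda_\theta W(\pi_\theta)=0$. For any feasible $\pi$, (S2) gives
$$F(\pi,\theta)\le F(\pi,\theta)+\lambda_\theta W(\pi)\le F(\pi_\theta,\theta).$$

*Case 2: $\sigma=0$.* Almost surely, $\varpi=1$ where $\Delta>0$ and $\varpi=0$ where $\Delta<0$. A policy is then feasible exactly when it agrees with $\varpi$ almost surely on $\{\Delta\ne0\}$. The policy $\pi_\theta$ does so, and it maximizes $h$ pointwise on $\{\Delta=0\}$.

In both cases, $\Phi(\theta)=F(\pi_\theta,\theta)$ is the maximum of $F(\cdot,\theta)$ over feasible policies. It is therefore nonincreasing and 1-Lipschitz. We have $\Phi(0)\ge F(\varpi,0)=0$, and $\Phi(1)\le0$ because $|A_L|,|A_U|\le q$. Hence $\theta^*$ exists and $\Phi(\theta^*)=0$.

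Proposition 1 gives $R(\pi^*)\le-\theta^*$. If a feasible $\pi$ had $\theta=-R(\pi)>\theta^*$, then $\theta\le1$ and $\Phi(\theta)\ge F(\pi,\theta)\ge0$, a contradiction. This proves (a). Part (b) follows by inserting the slopes of Proposition 2(a) in (5). $\square$

### S1.4 Proof of Proposition 3

Let $X$ be uniform on $[0,1]$, and split this interval into two halves.

- On the first half, set $p_0=c$, $p_1=1$ and $a_0=b_1=0$. Then $\bar q=A_3=A_4=c$.
- On the second half, set $p_0=1/4$, $p_1=1/2$ and $a_0=b_1=c$. Then $\bar q=1/4$, $A_3=1/4-2c$ and $A_4=-c$.

Every policy is feasible. Thus $\pi_\theta$ equals $1$ on the first half and $\theta$ on the second. We obtain $2F(\pi_\theta,\theta)=c(1-3\theta)$, so $\theta^*=1/3$.

Now take $\theta=4c$ and $d\in\{0,1\}$. On the first half, $h\le c(1-\theta)$. On the second half, $h$ equals $-\theta/4$ or $-c(1+\theta)$, and both are at most $-c$. Hence $F(\pi,4c)<0$ for every policy with values in $\{0,1\}$. Proposition 1 completes the proof. $\square$

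### S1.5 Proof of Theorem 2

**Lemma S2.** There is an absolute constant $C_*\ge1$ such that, under Assumptions 1 to 3, the following holds with probability at least $1-\delta$. For all $\theta,\gamma\in[0,1]$ and $\lambda\in[0,\infty)$, with $\pi=\hat\pi_{\theta,\lambda,\gamma}$,
$$|\hat W(\pi)-W(\pi)|\le\xi,\tag{S3}$$
$$-\xi\le F(\pi,\theta)-\hat F(\pi,\theta)\le\xi+8\,\mathbb E\{\max(|\pi-\varpi|,\theta)\,\epsilon\,\mathbf 1(\Gamma\le4\epsilon)\}.\tag{S4}$$

*Proof.* We bound three sources of error.

*Sampling error.* Write
$$\hat\pi_{\theta,\lambda,\gamma}=\sum_{j=1}^4 l_j\{(1-\gamma)I_{j0}^\lambda+\gamma I_{j1}^\lambda\}.$$
Here $l_j$ is the length of the $j$th linear piece within $[0,1]$, which is 1-Lipschitz in $\theta$. The indicator $I_{ji}^\lambda$ is the integrand of (5) on that piece when $\gamma=i$.

Each indicator is nondecreasing in $\lambda$ on $\{\hat\Delta\ge0\}$ and nonincreasing elsewhere. After complementing it on $\{\hat\Delta<0\}$, which preserves distances, the family is nested. Its $L_2(Q)$ covering number at radius $t$ is therefore at most $1+t^{-2}$ for every probability measure $Q$.

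After multiplication by $c_e$, the summands of $\hat W$ and $\hat F$ are bounded, and they are Lipschitz in $\theta$, $\gamma$ and the eight indicators, with absolute constants. Their uniform covering numbers are thus at most $(C/t)^{18}$ for $t\le1$. For a bounded class with such covering numbers, the expected supremum of $|\mathbb P_n-\mathbb P|$ is at most a constant times $n^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). The bounded differences inequality then bounds both suprema by $C_*c_e^{-1}\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$.

*Bias of the scores.* Every coordinate of $\mathbb E(\hat\psi\mid X)-m$ has absolute value at most $|\hat e-e|\epsilon/c_e$. Each $\tilde H_j(x,\cdot)$ is affine and 5-Lipschitz in the maximum norm, and $\sum_jv_j\le1$. Replacing $\hat\psi$ by $m$ therefore changes either expectation by at most $5\,\mathbb E(|\hat e-e|\epsilon)/c_e$.

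*Selection error.* Every argument of a maximum in (3) is 2-Lipschitz in $m$. At the true $m$, the selected argument therefore falls short of the maximum by at most $4\epsilon$. A positive shortfall is at least $\Gamma$. Each $H_j$ contains at most two maxima, so
$$0\le H_j-\tilde H_j(X,m)\le8\epsilon\,\mathbf 1(\Gamma\le4\epsilon).$$
Adding the three bounds proves the lemma. $\square$

Work on this event. If some $\theta$ is accepted, (S3) gives $W(\hat\pi)\ge0$ and (S4) gives $F(\hat\pi,\hat\theta)\ge0$. Proposition 1 then yields $R(\hat\pi)\le-\hat\theta$. Otherwise $\hat\pi=\varpi$, and $W(\varpi)=R(\varpi)=0$. $\square$

### S1.6 Proof of Theorem 3

Write $\mathcal E(\pi)=F(\pi^*,\theta^*)-F(\pi,\theta^*)=-F(\pi,\theta^*)$.

**Lemma S3.** Every feasible policy $\pi$ satisfies $\mathbb E(G|\pi-\pi^*|)\le\mathcal E(\pi)\le R(\pi)-R(\pi^*)$.

*Proof.* Let $g=M_{\theta^*}+\lambda^*\Delta$. By concavity and the definition of a multiplier, $g\ge G$ for $0\le t<\pi^*$, and $g\le-G$ for $\pi^*<t<1$. Hence
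$$\mathbb E(G|\pi-\pi^*|)\le\mathbb E\int_\pi^{\pi^*}g\,dt=\mathcal E(\pi)-\lambda^*W(\pi)\le\mathcal E(\pi).$$
For the second inequality, $F(\pi,\cdot)$ is 1-Lipschitz and is nonnegative at $-R(\pi)\le\theta^*$. $\square$

We work on the event of Lemma S2. Put $\zeta=(9T_1+4\xi)/\sigma$, so that $\zeta\ge4\xi\ge4/n$. Splitting according to whether $G\le90\epsilon/(\sigma D)$ and applying Lemma S3 gives, for every feasible $\pi$,
$$\frac9\sigma\,\mathbb E(\epsilon|\pi-\pi^*|)\le\frac D{10}\,\mathcal E(\pi)+\frac{9T_1}\sigma.\tag{S5}$$

**The estimated threshold is bounded.** By Assumption 3(a), the $\hat A_j$ are ordered and lie in $[-1,1]$, so (S2) holds for the estimated scores. Take $\lambda=2/\sigma$ and compare with $t=\mathbf 1(\Delta>0)$. Since $|\hat\Delta-\Delta|\le2\epsilon$,
$$W(\hat\pi_{\theta,2/\sigma,0})\ge\sigma-\sigma/2-2\,\mathbb E\epsilon\ge2\xi .$$
By (S3), this pair qualifies in Step 2. By Lemma S1, no $\theta$ is discarded, and the selected value $\hat\lambda_\theta$ is at most $2/\sigma$. If $\hat\lambda_\theta>0$, then $\hat W(\hat\pi_\theta)=\xi$. Therefore
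$$W(\hat\pi_\theta)\ge0,\qquad\hat\lambda_\theta W(\hat\pi_\theta)\le4\xi/\sigma.\tag{S6}$$

**Comparison with the optimal policy.** The true and estimated marginal gains have the same knots, and $|\hat A_j-A_j|\le5\epsilon$. Thus $M_\theta+\hat\lambda_\theta\Delta$ differs from its estimate by at most $9\epsilon/\sigma$. Applying (S2) to the estimated scores and comparing with $t=\pi^*(x)$ gives
$$F(\pi^*,\theta)-F(\hat\pi_\theta,\theta)+\hat\lambda_\theta\{W(\pi^*)-W(\hat\pi_\theta)\}\le\frac9\sigma\,\mathbb E(\epsilon|\hat\pi_\theta-\pi^*|).$$
By $W(\pi^*)\ge0$, (S5) and (S6),
$$F(\pi^*,\theta)-F(\hat\pi_\theta,\theta)\le\frac D{10}\,\mathcal E(\hat\pi_\theta)+\zeta.\tag{S7}$$

Let $\theta=\theta^*-u$ be a grid point with $u\ge0$. Applying (S1) to both policies shows that $\mathcal E(\hat\pi_\theta)$ exceeds the left side of (S7) by at most $\omega u$. Hence
$$\mathcal E(\hat\pi_\theta)\le2(\zeta+\omega u).\tag{S8}$$
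Also, $F(\pi^*,\theta)\ge Du$ by (S1). Inserting this and (S8) in (S7) gives
$$F(\hat\pi_\theta,\theta)\ge0.8Du-1.2\zeta.\tag{S9}$$

**Accuracy of $\hat\theta$.** By (S4) and (S9), the grid point $\theta^*-u$ is accepted if $0.8Du\ge1.2\zeta+2\xi+8T_2$. This holds whenever $u\ge u_0=(3\zeta+10T_2)/D$. If $\theta^*\ge u_0$, there is such a grid point with $u\le u_0+1/n$. If $\theta^*<u_0$, we use $\hat\theta\ge0$. Theorems 1 and 2 give $\hat\theta\le\theta^*$. In both cases,
$$0\le\theta^*-\hat\theta\le(4\zeta+10T_2)/D,\tag{S10}$$
which implies the second bound of the theorem.

**Regret when some $\theta$ is accepted.** Let $\theta'=-R(\hat\pi)\in[0,\theta^*]$. Proposition 1 and continuity give $F(\hat\pi,\theta')=0$. By (S1), (S8) and (S10),
$$D(\theta^*-\theta')\le\mathcal E(\hat\pi)\le2\zeta+2\omega(4\zeta+10T_2)/D .$$
Since $D+\omega\le1$, the excess regret $\theta^*-\theta'$ is at most $(8\zeta+20\omega T_2)/D^2$.

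**Regret when no $\theta$ is accepted.** The excess regret is now $\theta^*$. Because $\theta=0$ was rejected, (S4) and (S9) give
$$0.8D\theta^*-1.2\zeta\le2\xi+8\,\mathbb E(\epsilon|\hat\pi_0-\varpi|).$$
Apply (S5) to both $\hat\pi_0$ and $\varpi$. By (S8) and $\mathcal E(\varpi)=\theta^*\mathbb E\bar q\le\theta^*$,
$$8\,\mathbb E(\epsilon|\hat\pi_0-\varpi|)\le\frac D{10}(2\zeta+3\theta^*)+2\zeta .$$
Thus $0.5D\theta^*\le3.4\zeta+2\xi\le4\zeta$, and $\theta^*\le8\zeta/D$.

In either case the excess regret is at most $(8\zeta+20\omega T_2)/D^2$, which implies the first bound. $\square$

### S1.7 Proof of Corollary 1

The proof of (S3) applies unchanged to this family of policies, so $\tilde\pi$ is feasible. Because $\Delta>0$, the family is also generated by the scores $\Delta\hat\rho_U$ and $\Delta\hat\rho_L$ together with the true $\Delta$. These scores have errors at most $\epsilon_\rho\Delta$ and are bounded by 2.

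The argument for (S6), with $\lambda=4/\sigma$, shows that a pair qualifies and that the selected value satisfies $\hat\lambda W(\tilde\pi)\le8\xi/\sigma$. The comparison preceding (S7), at $\theta=\theta^*$, and Lemma S3 give
$$\mathcal E(\tilde\pi)\le\epsilon_\rho\,\mathbb E(\Delta|\tilde\pi-\pi^*|)+8\xi/\sigma\le\tfrac12\mathcal E(\tilde\pi)+\epsilon_\rho\,\mathbb P(G\le2\epsilon_\rho\Delta)+8\xi/\sigma .$$
With the multiplier $-\eta^S$, we have $G/\Delta=\min(|\rho_L-\eta^S|,|\rho_U-\eta^S|)$. The probability is therefore at most $2C_0(2\epsilon_\rho)^\beta$. Finally, $\underline q=\bar q=p_0$ implies $\mathcal E(\tilde\pi)=\{R(\tilde\pi)-R(\pi^*)\}\,\mathbb Ep_0$. $\square$

### S1.8 Proof of Theorem 4

Constants in this proof do not depend on $n$, but may depend on $\kappa$.

#### Upper bound

We use Theorem 3.2 of Audibert and Tsybakov (2007). For a binary response with an $s$-Hölder regression function and a design satisfying condition 2, it provides a local polynomial estimator whose error at $x$ exceeds $t$ with probability at most $C\exp(-ct^2/\epsilon_n^2)$. This holds for all $t>0$ and almost every $x$, uniformly over the class.

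Apply it on half of the sample to the responses $\mathbf 1(Z=z)S$ and $\mathbf 1(Z=z)SY$, whose regression functions are $p_z/2$ and $a_z/2$. Project the resulting $\hat m(x)$ onto the convex set in Assumption 3(a). The error $\epsilon(x)$ obeys the same tail bound, with different constants.

By the Cauchy–Schwarz inequality and Assumption 4, the expectation of $T_1$ over this half of the sample is at most
$$C\epsilon_n\,\mathbb E\exp(-cG^2/\epsilon_n^2)=C\epsilon_n\int_0^\infty\mathbb P\big(G\le\epsilon_n\sqrt{u/c}\big)\exp(-u)\,du\le C'\epsilon_n^{1+\beta}.$$
Similarly, $T_2$ and $\mathbb E\epsilon$ have expectations of order $\epsilon_n^{1+\alpha}$ and $\epsilon_n$. Apply Markov's inequality, and then Theorem 3 on the other half with $\hat e=e$ and $\delta/2$ in place of $\delta$. Since $\omega\le\kappa$, the upper bound follows.

We prove the three lower bounds separately. All the laws below have $p_1\ge p_0>0$, so they are compatible with Assumptions 1 and 2. In each construction, $\sigma$ and $D$ are bounded away from zero.

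#### The term $n^{-1/2}$

Let $X$ be uniform on $[0,1]^k$. For $\mu\in\{0,c_1n^{-1/2}\}$, define the law $\mathbb P_\mu$ by
$$p_1=1,\qquad a_1=0,\qquad\Delta=\{1-\mu(1-2x_1)\}/2,\qquad a_0=(1+x_1)\Delta/4 .$$
Every $A_j$ equals $-a_0$. Thus $G=\Delta|\lambda^*-(1+x_1)/4|$ and $\mathbb P(G\le t)\le Ct$. Inspection of (3) shows that $\Gamma$ is bounded away from zero. Both laws therefore belong to $\mathcal P$. Their chi-square divergence is $O(c_1^2/n)$, so the two sample laws are within total variation $1/2$ for small $c_1$.

For a policy $\pi$, let $I_0=\mathbb E(\pi-1/2)$ and $I_1=\mathbb E\{(\pi-1/2)(1-2X_1)\}\le1/4$. Feasibility under $\mathbb P_\mu$ means $I_0\ge\mu I_1$. Under $\mathbb P_0$, we have $-R(\pi)=(I_1-3I_0)/8$ and $\theta^*=1/32$.

Now let $\mu=c_1n^{-1/2}$. A policy that is feasible under $\mathbb P_\mu$ has excess regret at least $3\mu/32$ under $\mathbb P_0$. A procedure that returns such a policy with probability at least $1-\delta$ under $\mathbb P_\mu$ does so with probability at least $1/2-\delta>\delta$ under $\mathbb P_0$. Hence $\mathcal R_n\ge3\mu/32$.

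#### A common design for the remaining terms

Let $J=\lceil n^{1/(2s+k)}\rceil$, so that $J^{-s}\asymp\epsilon_n$ and $nJ^{-k-2s}\le1$. Divide $[0,1]^k$ into $J^k$ equal cubic cells. The core of a cell is the concentric closed cube with half its side length.

Let $\mathcal S_1$ be the union of the cores, $\mathcal S_2=[2,3]^k$ and $\mathcal S_3=[4,5]^k$. Let $X$ fall in each set with probability $1/3$, uniformly within it. Condition 2 holds uniformly in $J$.

Let $\phi_i$ be a rescaled copy of a fixed smooth bump, supported inside cell $i$ and equal to one on its core. A sum of these bumps with coefficients bounded by $J^{-s}$ has bounded Hölder norm. Functions specified on the three separated cubes can be joined by fixed smooth cutoffs. Below, $c_2\le1/\{4(k+1)\}$ is a small positive constant.

#### The term $\epsilon_n^{1+\beta}$

We use a hypercube argument, as in Audibert and Tsybakov (2007). We may assume $s\beta<k$, since otherwise this term is at most $n^{-1/2}$. Let $\ell=\lceil J^{1-s\beta/k}\rceil/J$, so that $\ell^k\asymp J^{-s\beta}$. Call a cell active if it lies in $[0,\ell]^k$. For signs $\chi_i$, put
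$$f(x)=c_2J^{-s}\sum_{i\text{ active}}\chi_i\phi_i(x)+c_2\sum_{l=1}^k(x_l-\ell)_+^s .$$
Set $m=(1,1,1/2,1/2+f)$ on $\mathcal S_1$ and $m=(1/2,1,0,1)$ on $\mathcal S_2\cup\mathcal S_3$.

On $\mathcal S_1$, we have $\Delta=0$ and $A_j=f$ for all $j$. Elsewhere, $\Delta=A_j=1/2$. Thus zero is a multiplier, and on $\mathcal S_1$ we have $\pi^*=\mathbf 1(f>0)$ and $G=|f|\ge c_2(4J)^{-s}$. For $c_2(4J)^{-s}\le t<1/2$,
$$\mathbb P(G\le t)\le C\{\ell+(t/c_2)^{1/s}\}^k\le C't^\beta .$$
Again $\Gamma$ is bounded away from zero, so these laws belong to $\mathcal P$.

Flipping one sign switches $\pi^*$ between 0 and 1 on that core. The Kullback–Leibler divergence between the two sample laws is at most $Cc_2^2nJ^{-k-2s}$, so their total variation distance is at most $1/5$ for small $c_2$.

For any procedure, let $L\in[0,1]$ be the average of $|\hat\pi-\pi^*|$ over the active cores. Under independent uniform signs, $\mathbb EL\ge(1-1/5)/2=2/5$. Hence $L>1/10$ with probability at least $1/3$ for some choice of signs. On that event, Lemma S3 shows that $\hat\pi$ is infeasible or has excess regret at least $c_2J^{-s}\ell^k/30\asymp\epsilon_n^{1+\beta}$.

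#### The term $\epsilon_n^{1+\alpha}/\log^3n$

Let $\kappa>0$. As before, we may assume $s\alpha<k$. Put
$$\kappa'=\min(\kappa,1/10),\qquad K=\lceil\log n\rceil,\qquad\tau=c_2J^{-s}/K,\qquad N=\lfloor\tau^\alpha J^k\rfloor .$$
For integers $\chi_i\in[-K,K]$, let $f=\tau\sum_{i\le N}\chi_i\phi_i$. Define $m$ as follows. The last column is computed from (2).

| Set | $(p_0,p_1,a_0,a_1)$ | $\Delta$ | Scores |
|---|---|---|---|
| $\mathcal S_1$ | $(\frac12,1,\frac18,\frac12+f)$ | $\frac12$ | $A_3=A_4=f_+-\frac18$ |
| $\mathcal S_2$ | $(\frac12,\frac12,\frac{1-\kappa'}4,\frac{1+\kappa'}4)$ | $0$ | $A_3=\frac{\kappa'}2$, $\ A_4\le-\frac{\kappa'}2$ |
| $\mathcal S_3$ | $(\frac12,1,\frac12,0)$ | $\frac12$ | $A_1=\dots=A_4=-\frac12$ |

*The optimal policy.* For $\lambda=1/2$ and $0\le\theta\le1/2$, the unique maximizer in (S2) takes the values $1$, $1/2+\theta$ and $0$ on the three sets. It has $W=0$. It is therefore the almost surely unique feasible maximizer of $F(\cdot,\theta)$, and so equals $\pi_\theta$. With $\bar f=\mathbb E\{f_+(X)\mid X\in\mathcal S_1\}$, Proposition 2 gives
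$$6F(\pi_\theta,\theta)=3/8+\bar f-(3-\kappa')\theta,\qquad\text{so}\qquad\theta^*=\frac{3/8+\bar f}{3-\kappa'}<\frac12 .$$

Thus $1/2$ is a multiplier, and $G\ge\kappa'/2$. For large $n$, $\Gamma$ is at least $\tau$ on the first $N$ cores and is bounded away from zero elsewhere. Those cores have total probability at most $\tau^\alpha$, so these laws belong to $\mathcal P$. By Lemma S3, every feasible policy satisfies
$$R(\pi)-R(\pi^*)\ge\frac{\kappa'}6\,\big|\mathbb E\{\pi(X)\mid X\in\mathcal S_2\}-\tfrac12-\theta^*\big|.\tag{S11}$$
It remains to show that $\theta^*$ is hard to estimate. We use moment matching, following Lepski et al. (1999).

*Two priors.* Let $\nu_0$ and $\nu_1$ put mass $2^{1-2K}\binom{2K}{K+j}$ on the even and the odd integers $j\in[-K,K]$, respectively. Both are probability measures. Their moments of order below $2K$ agree, because a difference operator of order $2K$ annihilates polynomials of lower degree.

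Reading off the coefficient of $z^{K-1}$ in $(1-z)^{2K}(1-z)^{-2}$ gives
$$\sum_{j\ge1}(-1)^jj\binom{2K}{K+j}=-\binom{2K-2}{K-1}.$$
The means of $\chi_+$ under the two measures therefore differ by $2^{1-2K}\binom{2K-2}{K-1}\ge1/(4K)$.

Draw the $\chi_i$ independently, either all from $\nu_0$ or all from $\nu_1$. We have $\bar f=\tau J^{-k}\sum_{i\le N}(\chi_i)_+$. The prior means of $\theta^*$ thus differ by at least
$$d_n=\frac{\tau J^{-k}N}{12K}\ge c\,\frac{\epsilon_n^{1+\alpha}}{\log^3n}.$$
The prior standard deviations are at most $\tau J^{-k}K\sqrt N$. This is $o(d_n)$, because $N$ grows as a power of $n$.

*The mixtures are indistinguishable.* Condition on all covariates and treatments, whose law does not depend on the $\chi_i$. Only the treated outcomes in the first $N$ cores depend on the $\chi_i$, and they are independent across cores.

If core $i$ contains $n_i$ treated units, their likelihood ratio against fair coins is $\prod_l\{1+2\tau\chi_i(2Y_l-1)\}$. Products of distinct variables $2Y_l-1$ are orthonormal under fair coins. The squared $L_2$ distance between the two mixed likelihood ratios is therefore
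$$\sum_j\binom{n_i}j(2\tau)^{2j}\big(\mathbb E_{\nu_0}\chi^j-\mathbb E_{\nu_1}\chi^j\big)^2\le4\sum_{j\ge2K}\binom{n_i}j(2c_2J^{-s})^{2j}.$$
Since $\mathbb E\binom{n_i}j\le(nJ^{-k})^j/j!$, the expectation of this bound is at most $4\sum_{j\ge2K}1/j!\le8/(2K)!$. Summing over cores, the total variation distance between the two mixed sample laws is at most $N\sqrt{2/(2K)!}$. This tends to zero, because $N\le2^kn$ and $(2K)!$ grows faster than every power of $n$.

*Conclusion.* Suppose that, under every law in $\mathcal P$, a procedure returned a feasible policy with excess regret at most $\kappa'd_n/24$ with probability at least $1-\delta$. By (S11), it would estimate $\theta^*$ to within $d_n/4$ with that probability. Compare this estimate with the midpoint of the two prior means. By Chebyshev's inequality, the resulting test between the mixtures has total error at most $2\delta+o(1)$. This is impossible for large $n$, since their total variation distance tends to zero. Hence $\mathcal R_n\ge\kappa'd_n/24$.

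The largest of the three lower bounds is at least one third of their sum, which completes the proof. $\square$
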